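# A short convergence proof for the Kanzow–Schwartz relaxation of switching constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow, Mehlitz, and Steck adapted the Kanzow–Schwartz relaxation to switching-constrained programs. They showed that limits of KKT points of the relaxed problems are M-stationary whenever MPSC-NNAMCQ holds. We give a short, self-contained proof of this theorem under the same hypotheses. Each switching constraint is relaxed to a union of horizontal and vertical lines, and Fermat's rule along these lines yields all the required conditions on the switching multipliers. One passage to the limit completes the proof. The relaxation function is never differentiated explicitly, and the active constraints are never classified. We also give a short proof of the accompanying result on Guignard's constraint qualification.

**Keywords:** Constraint qualifications, M-stationarity, Relaxation methods, Switching constraints.

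**MSC:** 65K05, 90C30, 90C33.

## 1 Introduction

We consider the *mathematical program with switching constraints*

$$
\begin{aligned}
f(x)&\to\min\\
g_i(x)&\le 0, && i\in\mathcal M:=\{1,\dots,m\},\\
h_j(x)&=0, && j\in\mathcal P:=\{1,\dots,p\},\\
G_l(x)H_l(x)&=0, && l\in\mathcal Q:=\{1,\dots,q\},
\end{aligned}
\tag{MPSC}
$$

with continuously differentiable data $f,g_i,h_j,G_l,H_l\colon\mathbb R^n\to\mathbb R$. Its stationarity theory goes back to Mehlitz [2020a].

Kanzow et al. [2018] transferred the relaxation of Kanzow and Schwartz [2013] from complementarity constraints to (MPSC). Their main result, Theorem 3.6 there, states that a limit of Karush–Kuhn–Tucker (KKT) points of the relaxed problems is M-stationary if it satisfies MPSC-NNAMCQ. The proof sorts the active constraints into twelve index sets, computes the constraint gradients on each, and defines eight auxiliary multiplier vectors. It then compares these index sets with those of the limit point, bounds the multipliers by contradiction, and takes a second limit.

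Two lines of related work bear on this proof. The first reads a Kanzow–Schwartz inequality as a disjunction. Mehlitz [2019, Proposition 3.2] identifies the resulting KKT points with the strongly stationary points of an or-constrained program, using index sets and the explicit gradient. Lämmel and Shikhman [2026] note the same correspondence for complementarity constraints, and prove convergence of their disjunctive regularization under a linear independence condition by tracking active sets.

The second line isolates the limit passage through sequential stationarity, see Ramos [2016], Andreani et al. [2019], and, in terms of limiting normals, Mehlitz [2020b]. To apply this theory, one must still verify that the multipliers of the relaxed problems have the right structure. For cardinality constraints, Broesamle [2026] bases a convergence analysis on structural properties of the regularization function.

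In this paper, we obtain the structure of the multipliers without computing them. A switching constraint is relaxed to "$|G_l(x)|\le t$ or $|H_l(x)|\le t$". If the first inequality holds, the value of $H_l$ is unrestricted, so its multiplier vanishes by Fermat's rule. The second case is symmetric. The resulting alternative survives scaling and limits, and in the limit it gives the switching constraint together with all its M-stationarity conditions. Thus no index sets, gradient formulas, normal cone calculus, or separate boundedness argument are needed.

The tools are classical. Our use of Fermat's rule is the easy half of the gradient description of regular normals [Rockafellar and Wets, 1998, Theorem 6.11]. The limit is taken with the usual Fritz John normalization, compare Mehlitz [2020b, Lemma 3.4]. Neither result is invoked below. Our contribution is the observation that these two ideas replace the entire case analysis.

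Section 2 fixes the terminology. Section 3 proves the convergence theorem and then, independently, the regularity theorem for the relaxed problems. Section 4 applies both arguments to a second scheme, and Section 5 concludes.

## 2 Notation and preliminaries

### 2.1 Standard nonlinear programs

A feasible point of a smooth nonlinear program is a *KKT point* if the gradient of the Lagrangian vanishes there for some multipliers, where the multipliers of inequalities are nonnegative and those of inactive inequalities are zero.

The remaining notions of this subsection are not needed for the convergence theorem. Let $x$ belong to the feasible set $Y$ of such a program. The *tangent cone* $\mathcal T_Y(x)$ consists of all limits of sequences $(y_k-x)/\tau_k$ with $y_k\in Y$ and $\tau_k\downarrow0$. The *linearization cone* $\mathcal L_Y(x)$ consists of all $d$ such that $\nabla c(x)\cdot d\le0$ for each active inequality $c\le0$ and $\nabla c(x)\cdot d=0$ for each equation $c=0$.

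Write $A^\circ:=\{\eta\mid \eta\cdot d\le0\text{ for all }d\in A\}$. *Guignard's constraint qualification* (GCQ) means $\mathcal T_Y(x)^\circ=\mathcal L_Y(x)^\circ$. Since $\mathcal T_Y(x)\subset\mathcal L_Y(x)$, it holds whenever every element of $\mathcal L_Y(x)$ is a finite sum of tangent vectors.

### 2.2 Programs with switching constraints

Let $X$ be the feasible set of (MPSC). For $\kappa\in\mathbb R$ and $y=(\lambda,\rho,\mu,\nu)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^q\times\mathbb R^q$, put

$$
L(x,\kappa,y):=\kappa f(x)+\lambda\cdot g(x)+\rho\cdot h(x)+\mu\cdot G(x)+\nu\cdot H(x).
$$

For $\bar x\in X$, let $\Lambda(\bar x)$ be the cone of all $y$ with $\lambda\ge0$, $\lambda\cdot g(\bar x)=0$, and

$$
\forall l\in\mathcal Q\colon\quad \mu_lG_l(\bar x)=\nu_lH_l(\bar x)=\mu_l\nu_l=0. \tag{1}
$$

**Definition 2.1.** A point $\bar x\in X$

(a) is *M-stationary* if $\nabla_xL(\bar x,1,y)=0$ for some $y\in\Lambda(\bar x)$;

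(b) satisfies *MPSC-NNAMCQ* if $y=0$ is the only $y\in\Lambda(\bar x)$ with $\nabla_xL(\bar x,0,y)=0$;

(c) satisfies *MPSC-LICQ* if the gradients at $\bar x$ of those $g_i,h_j,G_l,H_l$ which vanish at $\bar x$ form a linearly independent family.

Condition (1) says that $\mu_l=0$ if $G_l(\bar x)\ne0$, that $\nu_l=0$ if $H_l(\bar x)\ne0$, and that $\mu_l\nu_l=0$ if both functions vanish. Hence these are exactly the notions of Kanzow et al. [2018, Definitions 2.4–2.6].

## 3 The relaxation scheme and its convergence

### 3.1 On the relaxed problems

The function of Kanzow and Schwartz [2013] is

$$
\varphi(a,b):=\begin{cases}ab&\text{if }a+b\ge0,\\ -\tfrac12(a^2+b^2)&\text{if }a+b<0.\end{cases}
$$

It is continuously differentiable because $\varphi(a,b)=ab-\tfrac12(\min\{a+b,0\})^2$. For $t>0$ and $s\in\mathcal S:=\{-1,1\}^2$, let $\varphi^t_s(a,b):=\varphi(s_1a-t,\,s_2b-t)$. The relaxed problem of Kanzow et al. [2018] is

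$$
\begin{aligned}
f(x)&\to\min\\
g(x)\le0,\quad h(x)&=0,\\
\varphi^t_s(G_l(x),H_l(x))&\le0,\qquad s\in\mathcal S,\ l\in\mathcal Q.
\end{aligned}
\tag{P$(t)$}
$$

We denote its feasible set by $X(t)$. Apart from differentiability, the convergence proof uses only the following property of $\varphi$.

**Lemma 3.1.** *The four inequalities $\varphi^t_s\le0$, $s\in\mathcal S$, describe the set*

$$
C(t):=\{(a,b)\in\mathbb R^2\mid |a|\le t\ \text{ or }\ |b|\le t\}.
$$

*Proof.* We have $\varphi(a,b)>0$ if and only if $a+b\ge0$ and $ab>0$, that is, $a,b>0$. So $\varphi_s^t(a,b)>0$ for some $s$ if and only if $|a|>t$ and $|b|>t$. ∎

### 3.2 Convergence properties

**Assumption 3.2.** For each $k\in\mathbb N$, we are given $t_k>0$ and a KKT point $x_k$ of (P$(t_k)$). Moreover, $t_k\to0$ and $x_k\to\bar x$.

**Theorem 3.3** (Kanzow et al. [2018, Theorem 3.6]). *Under Assumption 3.2, we have $\bar x\in X$. If $\bar x$ satisfies MPSC-NNAMCQ, then it is M-stationary.*

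*Proof. Step 1: Fermat's rule.* Let $\lambda^k\ge0$, $\rho^k$, and $\alpha^k_{l,s}\ge0$ be KKT multipliers at $x_k$. For fixed $k$ and $l$, set

$$
z:=(G_l(x_k),H_l(x_k)),\qquad \psi:=\sum_{s\in\mathcal S}\alpha^k_{l,s}\,\varphi^{t_k}_s,\qquad (\mu^k_l,\nu^k_l):=\nabla\psi(z).
$$

With $y^k:=(\lambda^k,\rho^k,\mu^k,\nu^k)$, the KKT conditions and the chain rule give

$$
\nabla_xL(x_k,1,y^k)=0,\qquad\lambda^k\ge0,\qquad\lambda^k\cdot g(x_k)=0. \tag{2}
$$

By Lemma 3.1, $z\in C(t_k)$ and $\psi\le0$ on $C(t_k)$. Complementary slackness gives $\psi(z)=0$, so $z$ maximizes $\psi$ over $C(t_k)$. If $|z_1|\le t_k$, then $C(t_k)$ contains the vertical line through $z$, whence $\partial_2\psi(z)=0$. Otherwise $|z_2|\le t_k$, and the horizontal line gives $\partial_1\psi(z)=0$. Thus

$$
\bigl(|G_l(x_k)|\le t_k\ \text{ and }\ \nu^k_l=0\bigr)\quad\text{or}\quad\bigl(|H_l(x_k)|\le t_k\ \text{ and }\ \mu^k_l=0\bigr). \tag{3}
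$$

*Step 2: the limit.* Pass to a subsequence along which $(1,y^k)/\|(1,y^k)\|$ converges to a unit vector $(\kappa,y)$, where $\kappa\ge0$ and $y=(\lambda,\rho,\mu,\nu)$. Dividing (2) by $\|(1,y^k)\|$ and letting $k\to\infty$ yields

$$
\nabla_xL(\bar x,\kappa,y)=0,\qquad\lambda\ge0,\qquad\lambda\cdot g(\bar x)=0.
$$

By continuity, $g(\bar x)\le0$ and $h(\bar x)=0$. For each $l$, one alternative in (3) occurs infinitely often, so

$$
G_l(\bar x)=\nu_l=0\quad\text{or}\quad H_l(\bar x)=\mu_l=0.
$$

In either case, $G_l(\bar x)H_l(\bar x)$ and the three products in (1) vanish. Hence $\bar x\in X$ and $y\in\Lambda(\bar x)$. Under MPSC-NNAMCQ, $\kappa=0$ would force $y=0$, although $(\kappa,y)$ is a unit vector. Therefore $\kappa>0$, and $\bar x$ is M-stationary with multiplier $y/\kappa$. ∎

This finishes the proof of the main theorem. Its companion ensures that, for small $t$, local minimizers of (P$(t)$) near $\bar x$ are KKT points. The original proof decomposes the tangent cone into branches and intersects their polars. We instead use the constraint functions as local coordinates, a classical device [Jongen et al., 2000], and move one coordinate at a time.

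**Theorem 3.4** (Kanzow et al. [2018, Theorem 3.8]). *If $\bar x\in X$ satisfies MPSC-LICQ, then there are $\bar t>0$ and a neighborhood $U$ of $\bar x$ such that, for each $t\in(0,\bar t]$, problem (P$(t)$) satisfies GCQ throughout $X(t)\cap U$.*

*Proof.* Take those $g_i,h_j,G_l,H_l$ which vanish at $\bar x$, and complete them by linear functions to a map $F\colon\mathbb R^n\to\mathbb R^n$ with $F'(\bar x)$ invertible. Choose an open neighborhood $U$ of $\bar x$ which $F$ maps diffeomorphically onto an open set. Shrink $U$ and choose $\bar t>0$ so that, on $U$, the remaining $g_i$ are negative and the remaining $G_l,H_l$ exceed $\bar t$ in modulus.

Fix $t\in(0,\bar t]$, $x\in X(t)\cap U$, and $d\in\mathcal L_{X(t)}(x)$. With the unit vectors $e_1,\dots,e_n$, define for small $|\tau|$

$$
c_r(\tau):=(F|_U)^{-1}\bigl(F(x)+\tau\,(\nabla F_r(x)\cdot d)\,e_r\bigr),\qquad r=1,\dots,n.
$$

Then $\sum_rc_r'(0)=F'(x)^{-1}F'(x)d=d$. It suffices to show that $c_r(\tau)\in X(t)$ for small $\tau\ge0$, for then $d$ is a sum of tangent vectors.

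Along $c_r$, the component $F_r$ is affine with slope $\nabla F_r(x)\cdot d$, and all other components of $F$ are constant. Each $h_j$, and each $g_i$ active at $x$, is a component of $F$. These constraints therefore remain satisfied because $d\in\mathcal L_{X(t)}(x)$. The other $g_i$ remain negative by continuity. By Lemma 3.1, it remains to check that each pair $(G_l,H_l)$ stays in $C(t)$. Up to symmetry, there are three cases.

- If $|G_l(x)|<t$, this follows from continuity.
- If $|G_l(x)|=|H_l(x)|=t$, then $G_l$ and $H_l$ are two components of $F$, so at least one of them is constant along $c_r$.
- If $|G_l(x)|=t<|H_l(x)|$, then $G_l$ is a component of $F$. Let $s$ be the sign vector of $(G_l(x),H_l(x))$. Near $x$, the associated constraint reads $(s_1G_l-t)(s_2H_l-t)\le0$. It is active at $x$, and its gradient there is a positive multiple of $s_1\nabla G_l(x)$. Hence $s_1\nabla G_l(x)\cdot d\le0$, and $|G_l|=s_1G_l$ does not increase along $c_r$ for small $\tau\ge0$. ∎

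## 4 Remarks on another regularization scheme

Kanzow et al. [2018, Conjectures 4.5 and 4.6] expect analogous results for an adaptation of the scheme of Kadrani et al. [2009]. In the arXiv version, this adaptation consists of the four inequalities $(s_1G_l(x)-t)(s_2H_l(x)-t)\le0$, $s\in\mathcal S$. Their left-hand sides add up to $4t^2$, so they have no common solution for $t>0$.

The accompanying text describes a set which almost falls into four pieces. We read this as the union of four half-strips given by

$$
\bigl(G_l(x)^2-t^2\bigr)\bigl(H_l(x)^2-t^2\bigr)\le0,\qquad l\in\mathcal Q. \tag{4}
$$

With this reading, the arguments of Section 3 prove both conjectures. The first holds under MPSC-NNAMCQ, which is weaker than the condition MPSC-MFCQ assumed there.

**Corollary 4.1.** *Theorems 3.3 and 3.4 remain true if the last group of constraints in (P$(t)$) is replaced by (4).*

*Proof.* In Step 1 of the proof of Theorem 3.3, we now have $\psi(a,b)=\alpha(a^2-t_k^2)(b^2-t_k^2)$ with a single multiplier $\alpha\ge0$, and (4) implies $z\in C(t_k)$. If $\alpha=0$, then $\nabla\psi(z)=0$ and (3) follows. If $\alpha>0$, then $|z_1|=t_k$ or $|z_2|=t_k$. Accordingly, $\psi$ vanishes on the vertical or the horizontal line through $z$, and (3) follows again. Step 2 is unchanged.

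For Theorem 3.4, we only have to check that a constraint (4) which is active at $x$ remains satisfied along $c_r$. By symmetry, let $|G_l(x)|=t$, so that $G_l$ is a component of $F$. If also $|H_l(x)|=t$, one factor in (4) stays zero. Otherwise the second factor keeps its sign $\sigma\in\{-1,1\}$, and the linearized constraint reads $\sigma G_l(x)\nabla G_l(x)\cdot d\le0$. Since $G_l$ is affine along $c_r$ with slope $0$ or $\nabla G_l(x)\cdot d$, we get $\sigma(|G_l(c_r(\tau))|-t)\le0$ for small $\tau\ge0$. This is (4). ∎

## 5 Final remarks

The convergence theorem rests on the alternative (3), which comes from the shape of $C(t)$ and not from the formula for $\varphi$. In particular, the proof of Theorem 3.3 applies word for word to every description of $C(t)$ by finitely many continuously differentiable inequalities.

The proof also tolerates a residual tending to zero in the first equation of (2), because Step 2 divides by numbers that are at least one. Exact feasibility and complementary slackness, on the other hand, are used in Step 1, and we make no claim for iterates which violate them.
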